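\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cz}{\mathcal{Z}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\F}{\mathbb{F}}
\allowdisplaybreaks

\begin{document}
\title{Achieving the Capacity of A-XTPIR Can Require Exponential Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the storage needed for private information retrieval when both the communicating sets and the colluding sets of servers are arbitrary (A-XTPIR). Storage is the average per server, in multiples of the database size, and capacity refers to the limit of many messages. For every $N$ divisible by $8$, we give an explicit system of $N$ servers with capacity $1/8$ in which every single-round scheme of rate at least $1/8$ has storage at least $2^{N/8}/N$, once the number of messages is large enough. The scheme may be nonlinear, may encode the messages jointly, and may use any message length and upload cost. Storage $2^N$ suffices whenever no communicating set and colluding set together cover all servers, so the worst case is $2^{\Theta(N)}$. A small loss in rate does not remove the effect. In further explicit systems, with at least $N$ messages, a fraction $1-\Theta(N^{-2/7})$ of the capacity requires storage $2^{\Omega(N^{1/7})}$, and a fraction $1-\epsilon$, for small fixed $\epsilon$, requires storage $N^{\Omega(1/\sqrt{\epsilon})}$. In contrast, if either security or collusion is of threshold type, storage $O(N^2/\epsilon)$ achieves a fraction $1-\epsilon$ of the capacity. Finally, we obtain an exponential lower bound on the share size of secret sharing with minimum reconstruction bandwidth.
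\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ servers while hiding which one. Its capacity was found in \cite{c_pir} for replicated storage, in \cite{colluding} when any $T$ servers may collude, and in \cite{arbitrarycollusion} for an arbitrary collusion pattern. In $X$-secure $T$-private retrieval, any $X$ communicating servers must also learn nothing about the messages. Its asymptotic capacity $1-(X+T)/N$ is achieved by cross subspace alignment, in which each server stores exactly as many symbols as the database has \cite{csa}. In \cite{asymmetric}, the security threshold was replaced by an arbitrary list of communication links, and it was shown that exploiting this list can raise the rate. In \cite{source}, arbitrary links were combined with arbitrary collusion, and the capacity was given for certain families.

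The cost of storing the data has been studied alongside these results. The storage-download trade-off without security is treated in \cite{multiround,tsc,tian,gzt}, where nonlinear codes are known to outperform linear ones. Coded storage under threshold security is treated in \cite{mdsxstpir}. The trade-off under asymmetric security was introduced in \cite{source}, which derives bounds for grouped one-time-pad storage and gives a four-server scheme that saves storage at the optimal rate, even when the servers of a group collude. This raises a basic question. Can the rate gained from asymmetry always be obtained with a reasonable amount of storage?

One might look for an answer in secret sharing. Exponential lower bounds on share size are known there for linear schemes \cite{pr} and for schemes with small reconstruction circuits \cite{ls}. For unrestricted schemes, the strongest published bounds we know are $\Omega(N/\log N)$ \cite{csirmaz} and $\Omega(N)$ \cite{williamson} times the secret size, and Shannon inequalities on the secret and the shares cannot give more than $O(N)$ \cite{csirmaz}. The reconstruction bandwidth is also relevant. For threshold structures, its minimum is attained with no increase in share size \cite{ww,hlkb}, and such codes have been used to build PIR queries \cite{staircase}.

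In this paper, we answer the question in the negative, for all single-round schemes. Theorem~\ref{thm:exp} gives systems of capacity $1/8$ that need storage $2^{N/8}/N$ to reach this rate when there are sufficiently many messages. This is optimal up to the constant in the exponent. To our knowledge, it is the first exponential storage lower bound for PIR that assumes nothing about the form of the code. It does not come from a secret sharing lower bound: in the same systems, half the capacity is achievable with storage at most $1$. Theorem~\ref{thm:robust} gives systems, with capacity inverse polynomial in $N$, in which the storage remains superpolynomial under an inverse polynomial relative loss in rate, already for $K\ge N$. Theorem~\ref{thm:sym} shows that this second phenomenon needs both asymmetries.

The proofs use only Shannon inequalities, but apply them to exponentially many answers as well as to the stored data. A rate near capacity forces several sets of servers to know nearly the same noise. We arrange these sets on a tree so that the amount of independent noise multiplies at each level. The count is in the spirit of the key distribution bounds of \cite{blundo}, the path and sibling structure resembles that of \cite{nnl}, and Theorem~\ref{thm:robust} uses the polynomial designs of \cite{nw}. On the achievability side we use known tools: replicated sharing \cite{isn}, compression of the answers by a linear code \cite{fikw}, and cross subspace alignment \cite{csa}. The capacity formula that results is a linear program of the kind found in \cite{arbitrarycollusion}. We prove it for completeness and do not regard it as a contribution.

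Section~\ref{sec:model} defines the model. Section~\ref{sec:main} contains the three theorems and their proofs. Section~\ref{sec:example} works out a small case and gives the consequence for secret sharing.

\section{Problem Formulation}\label{sec:model}
There are $N$ servers and $K$ independent messages $W=(W_1,\dots,W_K)$, each uniform on $\F^L$. The finite field $\F$ and the length $L$ are chosen by the scheme. All random variables take finitely many values, and entropies are in $|\F|$-ary units. For $J\subseteq[N]$, we write $S_J=(S_n)_{n\in J}$ for random variables and $y(J)=\sum_{n\in J}y_n$ for numbers.

A \emph{pattern} $(\cx,\ct)$ consists of two nonempty families of subsets of $[N]$, the communicating sets and the colluding sets. We assume throughout that every server lies in some colluding set, and that
\begin{align}\label{feasible}
X\cup T\neq[N],\qquad X\in\cx,\ T\in\ct.
\end{align}
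We write $\cz=\{[N]\setminus T: T\in\ct\}$ for the complements of the colluding sets.

Server $n$ stores $S_n$. The joint distribution of $W$ and $S=S_{[N]}$ is arbitrary, subject to the security constraint
\begin{align}
I(W;S_X)=0,\qquad X\in\cx.
\end{align}
To retrieve $W_k$, the user sends queries $Q^{[k]}=(Q_n^{[k]})_{n\in[N]}$ that are independent of $(W,S)$. Privacy requires that, for each $T\in\ct$, the distribution of $Q_T^{[k]}$ does not depend on $k$. Server $n$ returns $A_n^{[k]}=\phi_n(S_n,Q_n^{[k]})$ for a fixed function $\phi_n$, and the user must be able to decode:
\begin{align}\label{decode}
H(W_k\mid A_{[N]}^{[k]},Q^{[k]})=0,\qquad k\in[K].
\end{align}
As in \cite{asymmetric,source}, there is a single round of queries. The download from server $n$, the total download, the rate and the storage overhead are
\begin{align}
\beta_n=\frac{H(A_n^{[k]}\mid Q_n^{[k]})}{L},\qquad D=\sum_{n=1}^N\beta_n,\qquad R=\frac1D,\qquad \alpha=\frac{\sum_{n=1}^N H(S_n)}{NKL}.
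\end{align}
By privacy, $\beta_n$ does not depend on $k$. Let $C_K$ be the supremum of the rates with $K$ messages. The \emph{capacity} is $C=\lim_{K\to\infty}C_K$, which exists by Lemma~\ref{lem:cap} below. Finally, let $\alpha_K(R)$ be the infimum of $\alpha$ over schemes with $K$ messages and rate at least $R$, and let $\alpha^*(R)=\liminf_{K\to\infty}\alpha_K(R)$.

\begin{remark}
We do not assume grouping, linearity, or separate encoding of the messages. The costs are entropies, so the lower bounds also hold when costs are counted in stored symbols and expected downloaded symbols.
\end{remark}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:exp}
For all integers $\ell\ge1$ and $m\ge2$, there is an explicit pattern on $N=2m\ell$ servers with capacity $C=\frac1{2m}$ for which every scheme satisfies
\begin{align}\label{main}
\alpha\ \ge\ \frac{2m^\ell}{N}\left[\,2^{-\ell}-(\ell+2)\Big(\frac CR-1\Big)-\frac{\ell+3}{KR}\,\right].
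\end{align}
In particular, for $m=4$ we have $C=\frac18$, and every scheme with $R\ge\frac18$ and $K\ge16(\ell+3)2^\ell$ has $\alpha\ge 2^{N/8}/N$.
\end{theorem}

\begin{remark}
With the average download $\beta=\frac1{NR}$ of \cite{source}, the bound \eqref{main} is a linear inequality in $(\alpha,\beta)$. It is valid for every $K$ and $L$.
\end{remark}

We need five lemmas, all of which hold for any pattern. The first uses privacy to extract, for each $Z\in\cz$, a short description of almost the whole database from the servers in $Z$. Fix a scheme, and put $\delta=D/K$.

\begin{lemma}\label{lem:red}
There are a random variable $\cq$ independent of $(W,S)$, and random variables $V_Z=(V_{Z,n})_{n\in Z}$ for $Z\in\cz$, such that the normalized entropy $h(\cdot\mid\cdot)=H(\cdot\mid\cdot\,,\cq)/(KL)$ satisfies
\begin{align}\label{props}
h(W)=h(W\mid S_X)=1,\qquad h(V_{Z,n}\mid S_n)=0,\qquad h(V_{Z,n})\le\beta_n,\qquad h(W\mid V_Z)\le\delta
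\end{align}
for all $X\in\cx$, $Z\in\cz$ and $n\in Z$.
\end{lemma}

\begin{Proof}
Let $Z=[N]\setminus T$. Draw $Q_T$ from the common distribution of the $Q_T^{[k]}$. Then, for each $k$, draw $Q_Z^{[k]}$ from its conditional distribution given $Q_T^{[k]}=Q_T$. This gives a correctly distributed query for every message, and all $K$ queries agree on $T$. Do this independently for each $T\in\ct$, and independently of $(W,S)$. Let $\cq$ consist of all the queries drawn.

For $n\in Z$, let $V_{Z,n}$ be the list of the answers of server $n$ to the $K$ queries drawn for $T$. The first three properties follow from the definitions. The servers in $T$ give the same answer $A_T$ to all $K$ queries. By \eqref{decode}, $(V_Z,A_T,\cq)$ determines $W$. Hence $H(W\mid V_Z,\cq)\le H(A_T\mid\cq)\le DL$.
\end{Proof}

\begin{remark}
If \eqref{decode} is relaxed to $H(W_k\mid A_{[N]}^{[k]},Q^{[k]})\le\eta L$, the lemma holds with $\delta=D/K+\eta$. The lower bounds use the scheme only through \eqref{props}, so they tolerate a sufficiently small decoding error.
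\end{remark}

Write $V_{Z,J}=(V_{Z,n})_{n\in Z\cap J}$. For $Z\in\cz$ and $X\in\cx$, define the \emph{slack}
\begin{align}
s(Z,X)=\beta(Z\setminus X)-1+\delta.
\end{align}
Once $W$ is given, the remaining entropy of $V_Z$ is noise. The next lemma says that a communicating set with small slack knows almost all of this noise. It also says that if two communicating sets together cover enough of $Z$, then their intersection must miss some of the noise.

\begin{lemma}\label{lem:two}
For $Z\in\cz$ and $X,X'\in\cx$,
\begin{align}
0\le h(V_Z\mid V_{Z,X},W)&\le s(Z,X),\label{upper}\\
h(V_Z\mid S_{X\cap X'},W)&\ge 1-2\delta-\beta\big(Z\setminus(X\cup X')\big).\label{lower}
\end{align}
\end{lemma}

\begin{Proof}
By \eqref{props}, $h(W\mid V_{Z,X})=1$. Thus,
\begin{align}
h(V_Z\mid V_{Z,X},W)=h(V_Z\mid V_{Z,X})-h(W\mid V_{Z,X})+h(W\mid V_Z)\le\beta(Z\setminus X)-1+\delta,
\end{align}
which is \eqref{upper}. Next, $h(V_Z\mid S_X)\ge h(W\mid S_X)-h(W\mid V_Z,S_X)\ge1-\delta$, and the same holds for $X'$. Therefore,
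\begin{align}
h(V_Z\mid S_{X\cap X'})&=h(V_{Z,X}\mid S_{X\cap X'})+h(V_Z\mid V_{Z,X},S_{X\cap X'})\\
&\ge h(V_{Z,X}\mid S_{X'})+h(V_Z\mid S_X)\\
&\ge h(V_Z\mid S_{X'})-\beta\big(Z\setminus(X\cup X')\big)+h(V_Z\mid S_X)\label{step}\\
&\ge 2-2\delta-\beta\big(Z\setminus(X\cup X')\big),
\end{align}
where \eqref{step} holds because $(V_{Z,X},S_{X'})$ determines every $V_{Z,n}$ with $n\in X\cup X'$. Conditioning on $W$ lowers the left side by at most $h(W)=1$, which gives \eqref{lower}.
\end{Proof}

The third lemma is the main step. It adds up the noise that is guaranteed by \eqref{lower} over all leaves of a tree. We index the nodes by words over $[m]$, where $m\ge2$. We write $uc$ for the word $u$ followed by the letter $c$, and $x^i$ for the prefix of length $i$ of $x$.

\begin{lemma}\label{lem:tree}
Suppose that each nonempty word $v$ of length at most $r$ is assigned sets $B_v,J_v\subseteq[N]$. Put $J_\emptyset=\emptyset$, and assume that
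\begin{align}\label{sibling}
J_u\cup B_{uc}\subseteq J_{uc'}\qquad\text{for all words $u$ of length less than $r$ and all }c\ne c'.
\end{align}
Suppose that each $x\in[m]^r$ is assigned $Z_x\in\cz$ and $X_{x,1},\dots,X_{x,r},X_x,X_x'\in\cx$ with
\begin{align}\label{leafcond}
X_{x,i}\subseteq B_{x^i}\cup J_{x^i},\qquad J_x\subseteq X_x\cap X_x'.
\end{align}
Then,
\begin{align}\label{tree}
N\alpha\ \ge\sum_{x\in[m]^r}\Big[\,1-2\delta-\beta\big(Z_x\setminus(X_x\cup X_x')\big)-\sum_{i=1}^r s(Z_x,X_{x,i})\Big].
\end{align}
\end{lemma}

\begin{Proof}
Write $x\succeq u$ if $x\in[m]^r$ has prefix $u$. Define
\begin{align}
\Lambda_u=(V_{Z_x})_{x\succeq u},\qquad \Gamma_v=(V_{Z_x,B_v})_{x\succeq v},\qquad E_u=h(\Lambda_u\mid S_{J_u},W).
\end{align}
Each $\Gamma_{uc}$ is part of $\Lambda_u$. By \eqref{sibling}, $(S_{J_{uc}},\cq)$ determines $S_{J_u}$ and every $\Gamma_{uc'}$ with $c'\ne c$. The chain rule gives
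\begin{align}\label{split}
E_u\ge h(\Gamma_{u1},\dots,\Gamma_{um}\mid S_{J_u},W)\ge\sum_{c=1}^m h(\Gamma_{uc}\mid S_{J_{uc}},W).
\end{align}
Let $v$ have length $i\ge1$. For each $x\succeq v$, the triple $(\Gamma_v,S_{J_v},\cq)$ determines $V_{Z_x,X_{x,i}}$ by \eqref{leafcond}. By subadditivity and \eqref{upper},
\begin{align}\label{recover}
h(\Gamma_v\mid S_{J_v},W)=E_v-h(\Lambda_v\mid\Gamma_v,S_{J_v},W)\ge E_v-\sum_{x\succeq v}s(Z_x,X_{x,i}).
\end{align}
Applying \eqref{split} and \eqref{recover} from the root down to the leaves, we obtain
\begin{align}
E_\emptyset\ge\sum_{x\in[m]^r}\Big[E_x-\sum_{i=1}^r s(Z_x,X_{x,i})\Big].
\end{align}
Since $J_x\subseteq X_x\cap X'_x$, the inequality \eqref{lower} bounds each $E_x$ from below. Finally, $E_\emptyset\le h(S)\le N\alpha$.
\end{Proof}

The last two lemmas concern achievability and the value of $C$.

\begin{lemma}\label{lem:scheme}
Suppose that there are matrices $U_n\in\F^{L\times d_n}$, $F_{n,T}\in\F^{d_n\times e_n}$ and $G_{n,X}\in\F^{e_n\times L}$ such that $F_{n,T}=0$ for $n\in T$, $G_{n,X}=0$ for $n\in X$, and
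\begin{align}\label{identity}
\sum_{n=1}^N U_nF_{n,T}G_{n,X}=I_L,\qquad X\in\cx,\ T\in\ct.
\end{align}
Then, for every $K$, there is a scheme with $D\le\sum_n d_n/L$ and $\alpha\le\sum_n e_n/(NL)$.
\end{lemma}

\begin{Proof}
Independently for each $k$, choose $(W_k^X)_{X\in\cx}$ uniformly subject to $\sum_XW_k^X=W_k$. Server $n$ stores $S_{n,k}=\sum_XG_{n,X}W_k^X$ for all $k$. The data of a set $X\in\cx$ do not involve the summands $W_k^X$, so they are independent of $W$.

To retrieve $W_\theta$, the user chooses vectors $\xi_T\in\F^K$, $T\in\ct$, uniformly subject to their sum being the $\theta$th unit vector. Server $n$ receives the $\xi_T$ with $n\notin T$. A set $T\in\ct$ never sees $\xi_T$, so its queries are independent of $\theta$. Server $n$ returns $A_n=\sum_T\sum_k\xi_T(k)F_{n,T}S_{n,k}\in\F^{d_n}$, which it can compute because $F_{n,T}=0$ for $n\in T$. By \eqref{identity}, $\sum_nU_nA_n=\sum_{T,X,k}\xi_T(k)W_k^X=W_\theta$.
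\end{Proof}

\begin{lemma}\label{lem:cap}
Let
\begin{align}\label{lp}
D^*=\min\big\{y([N]):\ y\ge0,\ \ y(Z\setminus X)\ge1\text{ for all }Z\in\cz,\ X\in\cx\big\}.
\end{align}
Then $1/D^*\le C_K\le1/D^*+1/K$, and hence $C=1/D^*$. For every $K$, rate $C$ is achievable with $\alpha\le|\ct|$.
\end{lemma}

\begin{Proof}
By \eqref{feasible}, the all-ones vector is feasible, so $1\le D^*\le N$. By \eqref{upper}, every scheme has $\beta(Z\setminus X)\ge1-D/K$ for all $Z$ and $X$. Hence $D\ge(1-D/K)D^*$, that is, $R\le1/D^*+1/K$.

Conversely, take a rational optimal solution $y_n=d_n/L$. Over a large enough field, choose $[U_1\cdots U_N]$ so that any $L$ of its columns are independent. For each $(X,T)$, at least $L$ columns belong to servers outside $X\cup T$. Thus, there are matrices $P_{n,X,T}\in\F^{d_n\times L}$, zero for $n\in X\cup T$, with $\sum_nU_nP_{n,X,T}=I_L$. Let $G_{n,X}$ be the stack of the $P_{n,X,T}$ over all $T\in\ct$. For $n\notin T$, let $F_{n,T}$ select the block of $T$. Lemma~\ref{lem:scheme} gives $D\le D^*$ and $\alpha\le|\ct|D^*/N\le|\ct|$.
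\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:exp}]
\emph{The pattern.} There are $\ell$ levels. Level $i$ consists of $m$ pairs of servers $\{a_{i,c},b_{i,c}\}$, $c\in[m]$. Each server of level $i<\ell$ has weight $2^{-i}$, and each server of level $\ell$ has weight $2^{1-\ell}$. We write $w(J)$ for the total weight of $J$. A set with one server from each level has weight $1$. Define
\begin{align}\label{pattern1}
Z_x=\bigcup_{i=1}^\ell\{a_{i,x_i},b_{i,x_i}\},\qquad
\ct=\big\{[N]\setminus Z_x: x\in[m]^\ell\big\},\qquad
\cx=\big\{X: w(X\cap Z_x)\le1\text{ for all }x\big\}.
\end{align}
Note that $w(Z_x)=2$. Every set with at most one server from each pair belongs to $\cx$. Call $P\subseteq Z_x$ a \emph{half} of $Z_x$ if $w(P)=1$. Then both $P$ and $Z_x\setminus P$ belong to $\cx$.

\emph{The capacity.} The weights are feasible in \eqref{lp}, and they sum to $2m$. Conversely, splitting $Z_x$ into two halves shows that every feasible $y$ has $y(Z_x)\ge2$. Each server lies in a fraction $1/m$ of the sets $Z_x$, so averaging over $x$ gives $y([N])\ge2m$. Thus, $C=\frac1{2m}$.

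\emph{The slacks.} Fix a scheme, and let $\sigma_x=\beta(Z_x)-2+2\delta$. For a half $P$ of $Z_x$, the slacks $s(Z_x,P)$ and $s(Z_x,Z_x\setminus P)$ are nonnegative by \eqref{upper}, and their sum is $\sigma_x$. Therefore,
\begin{align}\label{half}
0\le s(Z_x,P)\le\sigma_x,\qquad 1-\delta\le\beta(P)\le1-\delta+\sigma_x.
\end{align}

\emph{The tree.} We apply Lemma~\ref{lem:tree} with $r=\ell$. For $v=(x_1,\dots,x_i)$, let
\begin{align}
B_v=\{b_{i,x_i}\},\qquad J_v=\{b_{j,c}: j\le i,\ c\ne x_j\}\cup\{a_{j,x_j}: j\le\min(i,\ell-1)\}.
\end{align}
These sets satisfy \eqref{sibling}. Fix $x\in[m]^\ell$, and abbreviate $a_j=a_{j,x_j}$ and $b_j=b_{j,x_j}$. Let
\begin{align}
X_{x,i}=\{a_j: j\le\min(i,\ell-1)\}\cup\{b_i\},\qquad X_x=J_x\cup\{a_\ell\},\qquad X_x'=J_x\cup\{b_\ell\}.
\end{align}
Each $X_{x,i}$ is a half of $Z_x$. Each of $X_x$ and $X'_x$ contains exactly one server from every pair. Thus, all these sets belong to $\cx$, and \eqref{leafcond} holds. Moreover, $Z_x\setminus(X_x\cup X'_x)=\{b_1,\dots,b_{\ell-1}\}$.

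It remains to bound the download from this last set. Let $t_i=\beta(\{b_1,\dots,b_i\})$, with $t_0=0$, and let $1\le i<\ell$. The set $\{b_1,\dots,b_\ell\}$ is a half, and it remains one when $b_i$ is replaced by $a_i$. Hence $\beta_{b_i}\le\beta_{a_i}+\sigma_x$ by \eqref{half}. The set $\{b_1,\dots,b_i,a_i\}$ is also a half, so
\begin{align}
2t_i-t_{i-1}=t_i+\beta_{b_i}\le t_i+\beta_{a_i}+\sigma_x\le1+2\sigma_x.
\end{align}
By induction, $t_{\ell-1}\le(1-2^{1-\ell})(1+2\sigma_x)\le1-2^{1-\ell}+2\sigma_x$. Now \eqref{tree} and \eqref{half} give
\begin{align}\label{persum}
N\alpha\ge\sum_{x\in[m]^\ell}\big[2^{1-\ell}-2\delta-(\ell+2)\sigma_x\big].
\end{align}
The average of $\sigma_x$ is $D/m-2+2\delta=2(C/R-1)+2\delta$, and $\delta=1/(KR)$. This proves \eqref{main}. If $m=4$, $R\ge\frac18$ and $K\ge16(\ell+3)2^\ell$, the bracket in \eqref{main} is at least $2^{-\ell-1}$. Then $N\alpha\ge2^\ell=2^{N/8}$.
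\end{Proof}

Together with Lemma~\ref{lem:cap}, this determines the worst-case storage up to the constant in the exponent.

\begin{corollary}
For $N$ divisible by $8$, the maximum over all patterns on $N$ servers satisfies
\begin{align}
\frac{2^{N/8}}{N}\ \le\ \max_{(\cx,\ct)}\alpha^*(C)\ \le\ 2^N.
\end{align}
\end{corollary}

For fixed $m$, the bound \eqref{main} is useful only at rates exponentially close to $C$ or above it, and only for exponentially many messages. Both restrictions come from the exponentially decreasing weights. The next theorem uses equal weights.

\begin{theorem}\label{thm:robust}
Let $\ell,m\ge2$ be integers, and let $q\ge20m\ell^3$ be a prime power. There is an explicit pattern on $N=\ell q^2$ servers, with capacity $C=\big((\ell-1)q-m\ell^2\big)/N$, for which every scheme with
\begin{align}
K\ge N\qquad\text{and}\qquad R\ge\Big(1-\frac1{10\ell^2}\Big)C
\end{align}
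satisfies
\begin{align}
\alpha\ge\frac{m^{\ell-1}}{2\ell N}.
\end{align}
\end{theorem}

\begin{Proof}
\emph{The pattern.} The servers are the triples $(i,z,z')\in[\ell]\times\F_q\times\F_q$, where $\F_q$ is unrelated to the message field. For a word $v=(x_1,\dots,x_i)\in\F_q^i$ with $1\le i\le\ell$, define the block
\begin{align}
B_v=\big\{(i,\,z,\ x_i+x_{i-1}z+\dots+x_1z^{i-1}): z\in\F_q\big\}.
\end{align}
Each block has $q$ servers. Blocks of words with different lengths are disjoint. Blocks of distinct words with the same length share fewer than $\ell$ servers, since they are graphs of distinct polynomials of degree less than $\ell$. For $x\in\F_q^\ell$, let
\begin{align}
Z_x=\bigcup_{i=1}^\ell B_{x^i},\qquad
\ct=\big\{[N]\setminus Z_x: x\in\F_q^\ell\big\},\qquad
\cx=\big\{X:|X\cap Z_x|\le q+m\ell^2\text{ for all }x\big\}.
\end{align}
Then $|Z_x|=\ell q$, and each server lies in a fraction $1/q$ of the sets $Z_x$. We will use the following observation.

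\smallskip
\noindent$(*)$ \emph{If none of at most $m\ell$ words is a prefix of another, then the union of their blocks belongs to $\cx$.}
\smallskip

\noindent Indeed, for any $x$, at most one of the words is a prefix of $x$, and its block meets $Z_x$ in $q$ servers. Every other block meets $Z_x$ in fewer than $\ell$ servers.

\emph{The capacity.} Let $L_0=(\ell-1)q-m\ell^2$, which is positive. The constant vector $1/L_0$ is feasible in \eqref{lp}. Conversely, every set of $q+m\ell^2$ servers belongs to $\cx$. Thus, a feasible $y$ gives weight at least $1$ to every $L_0$-subset of every $Z_x$. Averaging over the subsets and then over $x$ gives $y([N])\ge N/L_0$. Hence $C=L_0/N$.

\emph{The tree.} Fix distinct $\mu_1,\dots,\mu_m\in\F_q$ and a shift $g\in\F_q^\ell$. We apply Lemma~\ref{lem:tree} with $r=\ell-1$, reading the letter $c$ in position $j$ as the field element $g_j+\mu_c$. The sets $B_v$ are the blocks above. We define $J_v$ recursively by $J_{uc}=J_u\cup\bigcup_{c'\ne c}B_{uc'}$, so that \eqref{sibling} holds. Complete each leaf to a word $x\in\F_q^\ell$ by appending $g_\ell$. Assign to this leaf the set $Z_x$ and the sets
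\begin{align}
X_{x,i}=B_{x^i},\qquad X_x=J_{x^{\ell-1}}\cup B_{x^{\ell-1}},\qquad X'_x=J_{x^{\ell-1}}\cup B_x.
\end{align}
They belong to $\cx$ by $(*)$, and they satisfy \eqref{leafcond}.

Fix a leaf. Put $\zeta=\beta(Z_x)$ and $s_i=s(Z_x,B_{x^i})\ge0$ for $i\in[\ell]$. Then $\beta(B_{x^i})=\zeta-1+\delta-s_i$. Summing over $i$ gives $\sum_{i=1}^\ell s_i=(\ell-1)\zeta-\ell+\ell\delta$. The term of this leaf in \eqref{tree} is therefore at least
\begin{align}
1-2\delta-\zeta+\beta(B_{x^{\ell-1}})+\beta(B_x)-\sum_{i=1}^{\ell-1}s_i
\ &\ge\ \zeta-1-2\sum_{i=1}^\ell s_i\\
&=\ 2\ell-1-(2\ell-3)\zeta-2\ell\delta.
\end{align}
Now average over a uniform shift $g$. Each leaf then gives a uniform $x\in\F_q^\ell$, so $\zeta$ has mean $D/q$. We obtain
\begin{align}\label{second}
N\alpha\ge m^{\ell-1}\Big[2\ell-1-(2\ell-3)\frac Dq-\frac{2\ell D}{K}\Big].
\end{align}

\emph{The constants.} Since $q\ge20m\ell^3$, we have $L_0\ge(1-\frac1{10\ell^2})(\ell-1)q$. The assumption on $R$ gives
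\begin{align}
\frac Dq\le\frac{\ell}{\ell-1}\Big(1-\frac1{10\ell^2}\Big)^{-2}\le\frac\ell{\ell-1}\Big(1+\frac1{5\ell^2-1}\Big)\le3.
\end{align}
Consequently,
\begin{align}
2\ell-1-(2\ell-3)\frac Dq\ \ge\ \frac1{\ell-1}\Big(1-\frac{\ell(2\ell-3)}{5\ell^2-1}\Big)\ \ge\ \frac3{5\ell}.
\end{align}
Also, $K\ge\ell q^2\ge60\ell^2q$, so $2\ell D/K\le\frac1{10\ell}$. The bracket in \eqref{second} is thus at least $\frac1{2\ell}$.
\end{Proof}

\begin{corollary}\label{cor:robust}
For schemes with $K\ge N$, each of the following holds for explicit patterns with arbitrarily large $N$.
\begin{enumerate}
\item For some $\epsilon=\Theta(N^{-2/7})$, rate $(1-\epsilon)C$ requires $\alpha\ge2^{\Omega(N^{1/7})}$.
\item For any fixed $0<\epsilon\le\frac1{40}$, rate $(1-\epsilon)C$ requires $\alpha=\Omega_\epsilon(N^{(\ell-3)/2})$, where $\ell=\lfloor(10\epsilon)^{-1/2}\rfloor$.
\end{enumerate}
\end{corollary}

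\begin{Proof}
For the first part, take $m=2$, a power of two $q\in[40\ell^3,80\ell^3]$, and $\epsilon=\frac1{10\ell^2}$. Then $N=\Theta(\ell^7)$. For the second, let $q\to\infty$ with $m=\lfloor q/(20\ell^3)\rfloor=\Theta_\epsilon(\sqrt N)$.
\end{Proof}

Thus, no bound of the form $\alpha\le f(\epsilon)N^{c}$, with an absolute constant $c$, can guarantee rate $(1-\epsilon)C$ for all patterns. Such a bound does hold when one of the two families is symmetric. This includes the model of \cite{asymmetric}.

\begin{theorem}\label{thm:sym}
Suppose that $\ct$ or $\cx$ is the family of all $t$-subsets of $[N]$, for some $t\ge1$, and that the other family is arbitrary. For every $K$ and every $\epsilon\in(0,1)$, rate $(1-\epsilon)C$ is achievable with $\alpha\le N\lceil N/\epsilon\rceil$. Without collusion, i.e., when $\ct$ consists of the singletons, rate $C$ is achievable with $\alpha\le N$.
\end{theorem}

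\begin{Proof}
The last statement is a case of Lemma~\ref{lem:cap}. For the first, let $y$ be optimal in \eqref{lp}. Then $y_n\le1$, since truncation at $1$ preserves feasibility. Put $L=\lceil N/\epsilon\rceil$ and $d_n=\lceil y_nL\rceil\le L$. Then $d([N])/L\le D^*+\epsilon\le(1+\epsilon)D^*$, so these answer lengths give rate at least $(1-\epsilon)C$. Let $\Theta$ be the set of values taken by the $d_n$. For $\tau\in\Theta$, let $d_n^\tau=\min(d_n,\tau)$.

Suppose first that $\ct$ is symmetric. For $X\in\cx$, let $T_X$ consist of $t$ servers outside $X$ with the largest $d_n$. These exist by \eqref{feasible}. Let $\tau=\tau(X)$ be the smallest $d_n$ in $T_X$. Every $T\in\ct$ has $d^\tau(T)\le t\tau=d^\tau(T_X)$, and $d^\tau_n=d_n$ outside $X\cup T_X$. Hence,
\begin{align}\label{degree}
d^\tau([N])-d^\tau(X)-d^\tau(T)\ \ge\ d\big([N]\setminus(X\cup T_X)\big)\ \ge\ L.
\end{align}
Put $\Theta_X=\{\tau(X)\}$ and $\Theta_T=\Theta$. If instead $\cx$ is symmetric, exchange the roles of the two families. In either case, $\Theta_X\cap\Theta_T$ contains exactly one $\tau$, and for this $\tau$ the left side of \eqref{degree} is at least $L$.

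We now run one cross subspace alignment code for each $\tau$, all with the same decoder. Over a large enough field, choose distinct elements $f_1,\dots,f_L$ and $z_{n,i}$, for $n\in[N]$ and $i\in[d_n]$. Let $\lambda_1,\dots,\lambda_L$ be the Lagrange basis polynomials for the points $f_j$, and let
\begin{align}
\Pi_J^\tau(z)=\prod_{n\in J}\ \prod_{i\le d_n^\tau}(z-z_{n,i}),\qquad \Pi^\tau=\Pi^\tau_{[N]}.
\end{align}
Index the $e_n\le NL^2$ storage coordinates of server $n$ by the triples $(\tau,i,j)$ with $\tau\in\Theta$, $i\le d_n^\tau$ and $j\in[L]$. The matrices of Lemma~\ref{lem:scheme} have the entries
\begin{align}
U_n(j,i)&=\frac1{f_j-z_{n,i}},\\
G_{n,X}\big((\tau,i,j),j\big)&=\frac{\Pi_X^\tau(z_{n,i})}{\Pi_X^\tau(f_j)},&&\tau\in\Theta_X,\\
F_{n,T}\big(i,(\tau,i,j)\big)&=\frac{\Pi_T^\tau(z_{n,i})}{\Pi_T^\tau(f_j)}\cdot\frac{\lambda_j(z_{n,i})\,\Pi^\tau(f_j)}{(\Pi^\tau)'(z_{n,i})},&&\tau\in\Theta_T,
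\end{align}
and all other entries are zero. Then $G_{n,X}=0$ for $n\in X$, and $F_{n,T}=0$ for $n\in T$.

Fix $X$, $T$ and $u\in\F^L$, and let $\tau$ be the element of $\Theta_X\cap\Theta_T$. Define
\begin{align}
p(z)=\sum_{j=1}^L u_j\,\lambda_j(z)\,\Pi^\tau(f_j)\,\frac{\Pi_X^\tau(z)\,\Pi_T^\tau(z)}{\Pi_X^\tau(f_j)\,\Pi_T^\tau(f_j)}.
\end{align}
The $i$th entry of $F_{n,T}G_{n,X}u$ is $p(z_{n,i})/(\Pi^\tau)'(z_{n,i})$ for $i\le d_n^\tau$, and is zero otherwise. By \eqref{degree}, $\deg p<\deg\Pi^\tau$. The partial fraction expansion of $p/\Pi^\tau$ therefore shows that the $j$th entry of $\sum_nU_nF_{n,T}G_{n,X}u$ is $p(f_j)/\Pi^\tau(f_j)=u_j$. Thus, \eqref{identity} holds, and Lemma~\ref{lem:scheme} gives $\alpha\le NL$.
\end{Proof}

\section{Illustrative Example}\label{sec:example}
For $\ell=1$ and $m=2$, the pattern \eqref{pattern1} is the four-server system of \cite{source}, with its two colluding groups and with all links between the groups present. The growth in storage first appears at $\ell=2$. Here $N=4m$ and all weights equal $\frac12$. Each $Z_{(c,c')}$ has four servers, and a set is communicating if it contains at most two servers of every $Z_{(c,c')}$.

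A capacity-achieving scheme is as follows. Let each message be $(u_1,u_2)\in\F_3^2$. For each message and each $(c,c')\in[m]^2$, draw fresh uniform symbols $\nu,\nu'$, and store the symbols in Table~\ref{tab}. Any two of these four symbols are independent of the message, so the storage is secure. The user writes the desired unit vector as a uniformly random sum of vectors $\xi_{c,c'}$, and sends $\xi_{c,c'}$ to the servers in $Z_{(c,c')}$. Each server returns one symbol, the sum of its stored symbols weighted by the corresponding query entries. The user decodes $u_1$ and $u_2$ by adding the answers with the coefficients in the table.

\begin{table}[h]
\centering
\caption{Storage for one message and one choice of $(c,c')$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
Server & $a_{1,c}$ & $b_{1,c}$ & $a_{2,c'}$ & $b_{2,c'}$\\ \hline
Stored symbol & $u_1-\nu-\nu'$ & $u_2-\nu+\nu'$ & $\nu$ & $\nu'$\\ \hline
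Coefficient for $u_1$ & $1$ & $0$ & $1$ & $1$\\ \hline
Coefficient for $u_2$ & $0$ & $1$ & $1$ & $-1$\\ \hline
\end{tabular}
\end{table}

The rate is $\frac2{4m}=C$, and $\alpha=\frac m2$. It may seem wasteful to draw fresh noise for all $m^2$ choices of $(c,c')$. However, \eqref{main} gives $\alpha^*(C)\ge\frac m8$, so with many messages no scheme can save more than a factor of $4$. Each further level multiplies the lower bound on the total storage by $m/2$.

At half the capacity, the storage requirement disappears for every $\ell\ge2$. No $X\in\cx$ contains a full pair in both of the first two levels, since two such pairs have weight more than $1$. Apply Lemma~\ref{lem:scheme} with $L=1$, with $d_n=e_n=U_n=1$ on these two levels, and with the other servers unused. On these levels, let $F_{n,T}=1$ for $n\notin T$. For each $X$, choose one of the two levels in which $X$ has no full pair. Let $G_{n,X}=1$ for one server outside $X$ in each pair of that level, and let $G_{n,X}=0$ otherwise. Then \eqref{identity} holds, and we get $R\ge\frac1{4m}=\frac C2$ with $\alpha\le1$.

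The same contrast holds for secret sharing alone. With $K=1$, the last construction shares a secret so that every $X\in\cx$ learns nothing, every $Z_x$ can reconstruct, and no share is larger than the secret. The shares must become exponentially large if reconstruction is required to use the minimum bandwidth.

\begin{corollary}\label{cor:ss}
Consider the pattern \eqref{pattern1}. Let $S_1,\dots,S_N$ be any shares of a secret $W$ such that $I(W;S_X)=0$ for all $X\in\cx$. Suppose that, for every $x$, the secret is determined by variables $V_{Z_x,n}$, $n\in Z_x$, where $V_{Z_x,n}$ is a function of $S_n$ and $\sum_{n\in Z_x}H(V_{Z_x,n})\le2H(W)$. Then,
\begin{align}
\sum_{n=1}^NH(S_n)\ge2\Big(\frac m2\Big)^\ell H(W).
\end{align}
The bandwidth $2H(W)$ is the least possible, and it is attained for a suitable uniform secret.
\end{corollary}

\begin{Proof}
Assume $H(W)>0$, and normalize entropies by $H(W)$. Then \eqref{props} holds with $\delta=0$, provided that $\beta_n$ is replaced by $h(V_{Z_x,n})$ in the statements about $Z_x$. This replacement is harmless, because the term of each leaf $x$ in \eqref{tree} involves only the variables of $Z_x$. By \eqref{half}, $\sigma_x\ge0$, so the bandwidth is at least $2H(W)$. By hypothesis, $\sigma_x=0$, and \eqref{persum} gives the bound. For attainability, use the construction in Lemma~\ref{lem:cap} with $K=1$ and $y$ equal to the weights, and take $V_{Z,n}=F_{n,T}S_n$ for $Z=[N]\setminus T$.
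\end{Proof}

\section{Conclusion}
We showed that, when both security and collusion are asymmetric, the worst-case storage needed by a single-round scheme to achieve the asymptotic capacity is $2^{\Theta(N)}$, with no assumption on the form of the code. For some patterns, superpolynomial storage remains necessary under an inverse polynomial relative loss in rate, whereas polynomial storage suffices for such a loss if either requirement is symmetric. We have not determined the constant in the exponent. For a fixed relative loss $\epsilon$, our lower bound is a polynomial of degree $\Omega(1/\sqrt\epsilon)$, and we leave open whether exponential storage can be necessary in that regime.

\end{document}
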